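# Structured Linear CDEs: Maximal Probabilistic Expressivity from One Second-Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Walker, Yang, Muça Cirone, Salvi, and Lyons showed that linear controlled differential equations with random block-diagonal, sparse, or Walsh–Hadamard matrices have maximal probabilistic expressivity. Their proof treats the three structures separately, and relies on Wick pairings, a calculus of product graphs, and estimates from two earlier papers. This work gives one short, self-contained proof of all three theorems. After a change of basis, each structure has independent centred rows. A single second-moment bound then shows that explicit linear readouts of the hidden state obey the recursion defining the signature, up to a small error.

## 1 Introduction

Structured Linear Controlled Differential Equations (SLiCEs) are sequence models whose state-transition matrices are constrained to be cheap to store and apply. The main theoretical result of Walker et al. [14] is that three such constraints cost nothing in the limit of large hidden dimension. If the matrices are drawn at random with block-diagonal, sparse, or Walsh–Hadamard structure, then a linear readout can approximate a given continuous function of the input path with probability tending to one.

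The existing proof shows that products of the matrices, applied to the initial state, are nearly orthonormal. This requires finding the leading terms of a moment expansion and separating them from the rest, with different arguments for different structures. We instead compare each inner product with the one obtained by deleting the last matrix on each side. The difference has no leading terms, so a count in absolute values bounds it. This difference is also exactly the error in the recursion that generates the signature.

**Contributions**

1. Theorem 3.3 gives a sufficient condition on the rows of the matrices under which explicit readouts recover the signature, uniformly over time and over paths of bounded length.
2. Its proof rests on one estimate, Lemma A.1, which uses Jensen's inequality, Hölder's inequality, and a multinomial count. It needs no Wick formula, classification of pairings or graphs, operator-norm bound, or separate tail estimate.
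3. Theorems 4.1, 4.2, and 4.3 of [14] each follow in a few lines. They are obtained for the same random matrices, and under both definitions of expressivity used there.

**Related work**

Building on randomised signatures [5], Muça Cirone et al. [12] proved maximal probabilistic expressivity for dense Gaussian matrices. The signature expansion and the choice of readout used below are theirs. Walker et al. [14] use the reduction in [12] to a bound on inner products. They obtain that bound from the dense estimate for block-diagonal matrices, from the graph expansions of [10] for sparse matrices, and from an analysis of pairings on product graphs for Walsh–Hadamard matrices. The results are presented again in [13] and applied to generative modelling in [3]. Diagonal-plus-low-rank matrices are treated in [9].

The closest earlier simplification is due to Cass and Turner [4], who shortened the proof in [11] that dense random systems converge to the signature kernel. Their argument identifies the leading closed walks as doubly traversed trees, and sums the series using operator norms. It assumes independent entries with uniformly bounded rescaled moments, which excludes Walsh–Hadamard matrices and sparse matrices of vanishing density. Related moment calculations appear in [6] for words in non-Hermitian matrices, and in [1] for Hadamard matrices with random signs.

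Two of our devices are classical. Discarding terms with an isolated centred factor and counting edges by first visits come from Wigner's moment method [2, Section 2.1]. Centring with an independent copy is the usual symmetrisation. What we add is the common row structure, and the application of these devices to the one-step difference.

## 2 Background

### 2.1 Linear controlled differential equations

All paths $\omega:[0,T]\to\mathbb R^d$ are continuous and of bounded variation, and sets of paths carry the 1-variation topology. The length $|\omega|_1$ is the sum of the total variations of the channels. Given $h_0\in\mathbb R^N$ and $A^1,\dots,A^d\in\mathbb R^{N\times N}$, the hidden state is the solution of

$$
\mathrm dh_t=\sum_{i=1}^d A^ih_t\,\mathrm d\omega^i_t. \tag{1}
$$

### 2.2 The signature

Let $I$ and $J$ denote words in the letters $1,\dots,d$. Write $|I|$ for the number of letters, $\varnothing$ for the empty word, and $Ii$ for $I$ followed by $i$. Define the signature coordinates $S^I_t=S^I_t(\omega)$ and the vectors $x_I\in\mathbb R^N$ by

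$$
S^\varnothing_t=1,\qquad S^{Ii}_t=\int_0^tS^I_s\,\mathrm d\omega^i_s,\qquad x_\varnothing=h_0,\qquad x_{Ii}=A^ix_I. \tag{2}
$$

We use two standard facts [8]:

$$
|S^J_t|\le\frac{|\omega|_1^{|J|}}{|J|!},\qquad h_t=\sum_Jx_JS^J_t. \tag{3}
$$

The bound follows by induction, with the length on $[0,t]$ in place of $|\omega|_1$. It makes the series converge absolutely and uniformly over paths of bounded length. Termwise integration then shows that the series solves (1).

## 3 Expressivity

### 3.1 Maximal probabilistic expressivity

Let $\mathcal X$ be the set of paths with a fixed starting point and with $\omega^1_t=t$. Walker et al. give one definition in their main text and another in their appendix [14, Definitions 3.2 and B.1]. We require both.

**Definition 3.1.** A sequence of laws for $(h_0,A^1,\dots,A^d)$ has *maximal probabilistic expressivity* if the following hold for every $\epsilon>0$.

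- **(E1)** For every compact $\mathcal K\subset\mathcal X$ and continuous $f:\mathcal K\to\mathbb R$,
$$
\mathbb P\Big\{\exists v:\ \sup_{\omega\in\mathcal K}|f(\omega)-\langle v,h_T\rangle|<\epsilon\Big\}\to1.
$$
- **(E2)** For every compact set $\mathcal K$ of paths and every finitely supported real family $(\alpha_I)$,
$$
\mathbb P\Big\{\exists v:\ \sup_{\omega\in\mathcal K,\ t\le T}\Big|\sum_I\alpha_IS^I_t-\langle v,h_t\rangle\Big|<\epsilon\Big\}\to1.
$$

By (3), the solution is continuous in $(h_0,A)$, uniformly over paths of bounded length. Hence these events, and all suprema below, are measurable.

### 3.2 A sufficient condition

**Definition 3.2.** Let $\sigma\ge1$ and $0<p\le1$. A law in dimension $N$ is *$(\sigma,p)$-admissible* if

$$
h_0\sim\mathcal N(0,\mathrm{Id}),\qquad A^i=\frac1{\sqrt{Np}}\,W^i\odot B^i,
$$

where $\odot$ is the entrywise product, the three objects $h_0$, $W=(W^i)_i$, and $B=(B^i)_i$ are independent, the entries of $B$ are i.i.d. Bernoulli$(p)$, and:

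- **(A1)** each entry of $W$ is a centred Gaussian of variance at most $\sigma^2$;
- **(A2)** the rows $(W^1_{k\,\cdot},\dots,W^d_{k\,\cdot})$, for $k=1,\dots,N$, are independent;
- **(A3)** $\mathbb E[(A^i)^\top A^j]=\delta_{ij}\,\mathrm{Id}$ for all $i,j$.

Entries in the same row of $W$ may be dependent. This is what admits Walsh–Hadamard matrices.

**Theorem 3.3.** *For every word $I$ and $L\ge1$, there is a constant $C=C(I,d,L,\sigma)$ such that every $(\sigma,p)$-admissible law with $Np\ge1$ satisfies*

$$
\mathbb E\sup_{|\omega|_1\le L,\ t\le T}\Big|\frac1N\langle x_I,h_t\rangle-S^I_t\Big|\le\frac C{\sqrt{Np}}.
$$

**Corollary 3.4.** *Any sequence of admissible laws with $\sigma$ fixed and $Np\to\infty$ has maximal probabilistic expressivity.*

Diagonal matrices with independent standard Gaussian entries satisfy (A2) and (A3) with $p=1$, but need $\sigma=\sqrt N$. The corollary therefore excludes them, in agreement with their limited expressivity [12].

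## 4 Structured linear controlled differential equations

### 4.1 Introduction

The following are the three theorems of [14], with their original numbering and with the laws written out. In each, $h_0$ is standard Gaussian and $h_0,A^1,\dots,A^d$ are independent. All proofs are in Appendix A.

### 4.2 Block-diagonal SLiCEs

Let the $A^i$ be block-diagonal with common block sizes $b_1,\dots,b_k$. All entries within the blocks are independent, and those in block $j$ have law $\mathcal N(0,1/b_j)$.

**Theorem 4.1.** *These laws have maximal probabilistic expressivity whenever $\max_jb_j\to\infty$.*

This includes the equal blocks of size $\lceil\log N\rceil$ considered in [14, Proposition B.6].

### 4.3 Sparse SLiCEs

Let $A^i=(Np_N)^{-1/2}W^i\odot B^i$, where the entries of $W^i$ are standard Gaussian, those of $B^i$ are Bernoulli$(p_N)$, and all are independent.

**Theorem 4.2.** *These laws have maximal probabilistic expressivity whenever $Np_N\to\infty$.*

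The divergence may be arbitrarily slow. In particular, an expected $N^{1+\gamma}$ non-zero entries suffice for any $0<\gamma<1$.

### 4.4 Walsh–Hadamard SLiCEs

Let $A^i=N^{-1/2}H\operatorname{diag}(\Delta^i)$, where $\Delta^i$ is a standard Gaussian vector. The matrix $H$ is deterministic, satisfies $HH^\top=N\,\mathrm{Id}$, and has entries bounded in absolute value by a constant $\sigma\ge1$ independent of $N$. Walsh–Hadamard matrices have $\sigma=1$.

**Theorem 4.3.** *These laws have maximal probabilistic expressivity along any sequence of such matrices $H$ with $N\to\infty$.*

## 5 Limitations and future work

The rate in Theorem 3.3 is a by-product and has not been optimised. For sparse matrices, [14] states an intermediate inner-product bound of order $N^{-1/2}$. Our count gives $(Np)^{-1/2}$, which suffices for the whole range of Theorem 4.2.

The Gaussian law of $W$ is used only to bound absolute moments, so the proof also covers uniformly bounded centred entries. Two remarks in [14] indicate, without proof, an extension to heavy-tailed entries. That extension is not part of the three theorems and is not addressed here. Finally, admissibility is only a sufficient condition, and we do not characterise all expressive structures.

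## 6 Conclusion

Block-diagonal, sparse, and Walsh–Hadamard SLiCEs are expressive for a common reason. In a suitable basis, or on a suitable block, their matrices are isotropic and have independent centred rows spread over many coordinates. One second-moment bound turns this into an approximate form of the signature's recursion, and the three theorems follow.

## References

[1] G. W. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Advances in Mathematics*, 2014. arXiv:1302.5688.

[2] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[3] T. Berndt, E. Farjallah, L. Seute, R. Saqur, B. Walker, and J. Stühmer. Universal time series generation with neural controlled differential equations. arXiv:2605.28507, 2026.

[4] T. Cass and W. F. Turner. Free probability, path developments and signature kernels as universal scaling limits. arXiv:2402.12311, 2024.

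[5] C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega, and J. Teichmann. Expressive power of randomized signature. In *The Symbiosis of Deep Learning and Differential Equations*, 2021.

[6] G. Dubach and Y. Peled. On words of non-Hermitian random matrices. arXiv:1904.04312, 2019.

[7] D. Levin, T. Lyons, and H. Ni. Learning from the past, predicting the statistics for the future, learning an evolving system. arXiv:1309.0260, 2013.

[8] T. Lyons, M. Caruana, and T. Lévy. *Differential Equations Driven by Rough Paths*. Springer, 2007.

[9] S. Movahedi, F. Sarnthein, N. Muça Cirone, and A. Orvieto. Fixed-point RNNs: From diagonal to dense in a few iterations. arXiv:2503.10799, 2025.

[10] N. Muça Cirone, J. Hamdan, and C. Salvi. Genus expansion for non-linear random matrix ensembles with applications to neural networks. arXiv:2407.08459, 2024.

[11] N. Muça Cirone, M. Lemercier, and C. Salvi. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. In *ICML*, 2023.

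[12] N. Muça Cirone, A. Orvieto, B. Walker, C. Salvi, and T. Lyons. Theoretical foundations of deep selective state-space models. In *NeurIPS*, 2024. arXiv:2402.19047.

[13] B. Walker. *Advances in Neural Controlled Differential Equations*. DPhil thesis, University of Oxford. arXiv:2607.05280, 2026.

[14] B. Walker, L. Yang, N. Muça Cirone, C. Salvi, and T. Lyons. Structured linear CDEs: Maximally expressive and parallel-in-time sequence models. In *NeurIPS*, 2025. arXiv:2505.17761.

## Appendix A. Expressivity

### A.1 Introduction

Fix a $(\sigma,p)$-admissible law with $Np\ge1$. Set $G_{I,J}=N^{-1}\langle x_I,x_J\rangle$ and define the one-step differences

$$
R_{Ii,Jj}=G_{Ii,Jj}-\delta_{ij}G_{I,J},\qquad R_{I,J}=G_{I,J}-\delta_{I,J}\quad\text{if }I\text{ or }J\text{ is empty}. \tag{4}
$$

We bound these differences, deduce Theorem 3.3 and its corollary, and then check the three structures.

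### A.2 The second-moment bound

**Lemma A.1.** *For every $\lambda>0$, there is a constant $c=c(\lambda,\sigma)$ such that, for all words $I,J$ and with $M=|I|+|J|+1$,*

$$
\big(\mathbb E R_{I,J}^2\big)^{1/2}\le\frac c{\sqrt{Np}}\,\frac{M!}{\lambda^M}.
$$

*Proof.* **Centring.** Let $(h_0',W',B')$ be an independent copy of $(h_0,W,B)$, with associated matrices $A'^{\,i}$. Resample only the factor applied last, by setting $x'_\varnothing=h'_0$ and $x'_{Ki}=A'^{\,i}x_K$ for every word $K$. Put

$$
D=\langle x_I,x_J\rangle-\langle x'_I,x'_J\rangle.
$$

Then $\mathbb E[D\mid h_0,A]=NR_{I,J}$. For two non-empty words this is (A3). Otherwise, it holds because $h_0'$ is standard Gaussian and independent of everything else. Jensen's inequality gives $\mathbb ER_{I,J}^2\le N^{-2}\,\mathbb ED^2$.

Write $I=i_1\dots i_n$ and $J=j_1\dots j_m$. Summing over $k=(k_0,\dots,k_{n+m})\in\{1,\dots,N\}^M$,

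$$
\langle x_I,x_J\rangle=\sum_k\Big([h_0]_{k_0}A^{i_1}_{k_1k_0}\cdots A^{i_n}_{k_nk_{n-1}}\Big)\Big(A^{j_m}_{k_nk_{n+1}}\cdots A^{j_1}_{k_{n+m-1}k_{n+m}}[h_0]_{k_{n+m}}\Big).
$$

For an empty word, the corresponding bracket is just $[h_0]_{k_n}$.

By *row $a$* we mean the $a$-th coordinates of $h_0,h_0'$ together with the $a$-th rows of all the matrices in $W,B,W',B'$. Different rows are independent. In the summand above, each position $r\ne n$ supplies one centred factor from row $k_r$, which we call $F_r(k)$. Position $n$ supplies the two factors where the brackets meet, both from row $k_n$.

The expansion of $\langle x'_I,x'_J\rangle$ differs only in that these two factors are primed. Let $F_n(k)$ be their product minus its primed version, which is also centred. Then

$$
D=\sum_k\prod_{r=0}^{M-1}F_r(k),\qquad \mathbb ED^2=\sum_{k,l}\mathbb E\prod_{r=0}^{M-1}F_r(k)F_r(l), \tag{5}
$$

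and **every $F_r(k)$ is a centred function of row $k_r$ alone**.

**Bounding one term.** Suppose the list $(k,l)$ of $2M$ indices takes $V$ distinct values, with multiplicities $s_1,\dots,s_V$. If a value occurs only once, its factor is centred and independent of the others, so the term in (5) vanishes. We may therefore assume $V\le M$.

Expanding $F_n(k)F_n(l)$ gives four monomials. Up to sign, each is $(Np)^{1-M}$ times a product of Bernoulli variables times an independent product of Gaussian variables.

- *The Bernoulli product has mean at most $p^{V-2}$.* Read $k$ and then $l$ from left to right. Each value $a\notin\{k_0,l_0\}$ first appears directly after a previously seen value $b$ in the same tuple. The monomial then contains a Bernoulli entry at $(a,b)$ or $(b,a)$. The pairs $\{a,b\}$ are distinct, since $a$ is the member whose first appearance is later. This gives at least $V-2$ independent Bernoulli factors, and the remaining ones are at most $1$.

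- *The Gaussian product has absolute mean at most $\prod_{q=1}^V\mathbb EY^{s_q+2}$*, where $Y=1+\sigma|g|$ and $g\sim\mathcal N(0,1)$. Indeed, a row occurring $s$ times supplies at most $s+2$ Gaussian factors, each of variance at most $\sigma^2$. Apply Hölder's inequality within each row and independence across rows.

**Summing.** There are at most $N^V/V!$ choices for the set of values. For each, there are $(2M)!/(s_1!\cdots s_V!)$ lists with given multiplicities. Hence

$$
\mathbb ER_{I,J}^2\le4\,(2M)!\sum_{V=1}^M\frac{N^{V-2}p^{V-2}(Np)^{1-M}}{V!}\sum_{s_1+\dots+s_V=2M}\ \prod_{q=1}^V\frac{\mathbb EY^{s_q+2}}{s_q!}.
$$

The powers of $N$ and $p$ combine to $(Np)^{V-M-1}\le1/(Np)$. To bound the inner sum, multiply each term by $1=(2\lambda)^{-2M}\prod_q(2\lambda)^{s_q}$ and drop the constraint on the $s_q$. The result is at most $(2\lambda)^{-2M}\kappa^V$, where

$$
\kappa=\sum_{s\ge0}\frac{(2\lambda)^s\,\mathbb EY^{s+2}}{s!}=\mathbb E\big[Y^2e^{2\lambda Y}\big]<\infty.
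$$

Since $\sum_V\kappa^V/V!\le e^\kappa$ and $(2M)!\le4^M(M!)^2$, the lemma holds with $c=2e^{\kappa/2}$. ∎

### A.3 Recovering the signature

*Proof of Theorem 3.3.* By (3), the readout $u^I_t=N^{-1}\langle x_I,h_t\rangle$ equals $\sum_JG_{I,J}S^J_t$. Substituting (4), and using $\sum_JG_{I,J}S^{Ji}_t=\int_0^tu^I_s\,\mathrm d\omega^i_s$, gives

$$
u^\varnothing_t=1+\sum_JR_{\varnothing,J}S^J_t,\qquad u^{Ii}_t=\int_0^tu^I_s\,\mathrm d\omega^i_s+\sum_JR_{Ii,J}S^J_t. \tag{6}
$$

This is the recursion (2) with error terms. Set

$$
e_I=\sup_{|\omega|_1\le L,\ t\le T}|u^I_t-S^I_t|,\qquad \rho_I=\sum_J|R_{I,J}|\frac{L^{|J|}}{|J|!}.
$$

Subtracting (2) from (6) and using the bound in (3),

$$
e_\varnothing\le\rho_\varnothing,\qquad e_{Ii}\le Le_I+\rho_{Ii}. \tag{7}
$$

There are $d^m$ words of length $m$, so Lemma A.1 with $\lambda=2dL\ge1$ yields

$$
\mathbb E\rho_I\le\frac c{\sqrt{Np}}\sum_{m\ge0}\frac{(|I|+m+1)!}{m!\,2^m}.
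$$

The series converges because the ratio of factorials is a polynomial in $m$. Taking expectations in (7) and inducting on $|I|$ completes the proof. ∎

### A.4 From signatures to continuous functions

*Proof of Corollary 3.4.* A compact set of paths has lengths bounded by some $L\ge1$. For the readout $v=N^{-1}\sum_I\alpha_Ix_I$, the error in (E2) is at most $\sum_I|\alpha_I|e_I$. Its mean tends to zero by Theorem 3.3, so Markov's inequality gives (E2).

Property (E1) follows from (E2) at $t=T$, because the span of the functions $S^I_T$ is dense in $C(\mathcal K)$ for compact $\mathcal K\subset\mathcal X$. This is the classical universality of the signature (see [7]). For completeness, we check the hypotheses of the Stone–Weierstrass theorem.

- The span contains $S^\varnothing=1$. It is closed under products, by induction on the total word length in
$$
S^{Ii}_tS^{Jj}_t=\int_0^tS^I_sS^{Jj}_s\,\mathrm d\omega^i_s+\int_0^tS^{Ii}_sS^J_s\,\mathrm d\omega^j_s.
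$$
- Each coordinate is continuous in the path, by induction in the following bound, where $\|\cdot\|_\infty$ is the supremum over time:
$$
\|S^{Ii}(\omega)-S^{Ii}(\eta)\|_\infty\le|\omega|_1\|S^I(\omega)-S^I(\eta)\|_\infty+|\omega-\eta|_1\|S^I(\eta)\|_\infty.
$$
- The coordinates separate points of $\mathcal X$. The word with $n$ ones followed by $i$ gives $\int_0^T(t^n/n!)\,\mathrm d\omega^i_t$. These moments determine the signed measure $\mathrm d\omega^i$ on $[0,T]$, and the starting point is fixed. ∎

### A.5 Sparse matrices

*Proof of Theorem 4.2.* Conditions (A1) and (A2) hold with $\sigma=1$. The entries of the $A^i$ are independent and centred with variance $1/N$, which gives (A3). Corollary 3.4 applies. ∎

### A.6 Walsh–Hadamard matrices

*Proof of Theorem 4.3.* The matrix $U=N^{-1/2}H$ is orthogonal. The rotated state $\tilde h_t=U^\top h_t$ starts from a standard Gaussian vector independent of the $\Delta^i$, and solves (1) with the matrices

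$$
\tilde A^i=U^\top A^iU=\operatorname{diag}(\Delta^i)\,U.
$$

Take $p=1$ and $W^i_{kl}=\Delta^i_kH_{kl}$. These entries are centred Gaussians of variance at most $\sigma^2$, and row $k$ depends only on $(\Delta^1_k,\dots,\Delta^d_k)$. Moreover,

$$
\mathbb E\big[(\tilde A^i)^\top\tilde A^j\big]=U^\top\,\mathbb E\big[\operatorname{diag}(\Delta^i\odot\Delta^j)\big]\,U=\delta_{ij}\,\mathrm{Id}.
$$

The rotated law is therefore $(\sigma,1)$-admissible, and Corollary 3.4 applies. Since $\langle v,\tilde h_t\rangle=\langle Uv,h_t\rangle$, every readout of $\tilde h$ is a readout of $h$. ∎

### A.7 Block-diagonal matrices

*Proof of Theorem 4.1.* The coordinates in a largest block solve their own equation (1), in dimension $b=\max_jb_j$. Its initial state is standard Gaussian and its matrices have independent $\mathcal N(0,1/b)$ entries, so its law is $(1,1)$-admissible. As $b\to\infty$, Corollary 3.4 applies. Extend the resulting readout by zero on the other blocks. ∎
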